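\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vp}{{\mathbf p}}

\begin{document}

\title{On Square-Root Criteria for Convergence and Uniqueness of Multidimensional Birth-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inhomogeneous multidimensional birth-death processes (BDP) with intensities bounded away from zero and infinity. In each intensity, the terms involving more than $k$ other coordinates have total size at most $v_k$. If births are uniformly slower than deaths and $\sum v_k/\sqrt{k+1}$ is small, then the projections forget a bounded initial state at an explicit exponential rate that does not depend on the dimension. If the series diverges, then convergence is not uniform over this class of processes, however weak the interaction. We also find a necessary and sufficient condition on $(v_k)$ for the infinite-dimensional forward Kolmogorov system to be uniquely solvable throughout the class.
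\end{abstract}

\section{Introduction}

Multidimensional BDP describe parallel queues whose arrival and service intensities depend on each other's lengths, see \cite{bjl,js}. Zeifman, Satin, Kiseleva and Korolev \cite{zskk} proposed to bound the rate of convergence of a single coordinate using only the intervals that contain its intensities. The distribution of the coordinate solves a one-dimensional birth-death system, and they estimate the associated homogeneous system by the logarithmic norm, as in \cite{z95}. The coefficients of that system depend on the initial distribution, so the estimate does not apply to the difference of two projections. Indeed, Theorem~\ref{t2} below shows that the intervals alone give no dimension-free rate. The question is what else has to be known about the interaction.

\smallskip

The classical answer for interacting systems is due to Dobrushin \cite{dob} and Liggett \cite[Chapter I]{lig}. One adds up the influences of all other coordinates on a given intensity. A uniformly bounded sum yields a unique infinite-dimensional process, and a small sum yields a dimension-free rate. Suppose that an intensity is determined up to $v_k$ once its own coordinate and $k$ others are known. In terms of $(v_k)$, these conditions require $\sum v_k$ to be finite or small. Further uniqueness conditions and counterexamples for spin systems are given in \cite{hs,gg,gray}.

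\smallskip

We show that for positive intensities the critical decay of $v_k$ is $k^{-1/2}$ rather than $k^{-1}$. Put
\begin{equation}\label{gamma}
\Gamma_n=\sum_{0\le k<n}\bigl(\sqrt{k+1}-\sqrt{k}\bigr)v_k,\qquad 1\le n\le\infty .
\end{equation}
Section 2 contains differential inequalities that link all finite-dimensional projections. In Section 3 births are uniformly slower than deaths. There we prove that sufficiently weak interactions always give a dimension-free rate if and only if $\Gamma_\infty<\infty$, and we bound from both sides what can be remembered otherwise. In Section 4 we prove that the infinite-dimensional system is always uniquely solvable if and only if
\begin{equation}\label{crit}
\sum_{n\ge1}\frac1{n\,\Gamma_n^2}=\infty .
\end{equation}
Both criteria concern the whole class defined by $(v_k)$. A particular process may satisfy the classical conditions and not ours.

\smallskip

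Several ideas come from earlier work. For discrete-time networks of noisy gates, the gain of a square root is due to Evans and Schulman \cite{es}; see Polyanskiy and Wu \cite[Theorem 5]{pw} for its form as a recursion over sets of nodes. Lacker, Yeung and Zhou \cite{lyz} use entropy inequalities indexed by sets of particles for diffusions with pair interactions. Barvinok \cite{bar} obtains a square-root gain for the zeros of partition functions. The scale $k^{-1/2}$ also appears in the uniqueness problem for stationary $g$-measures \cite{jo,bhs}, and our examples use mixtures of majority rules, as in \cite{bk}. The new steps are the treatment of unbounded queues by conditioning on a dominating system, the criterion (\ref{crit}), and the construction with parities that proves its necessity.

\smallskip

Let $J$ be a finite or countable set, and let the states be $x\in\mathbb Z_+^J$. At time $t$ the process jumps from $x$ to $x+e_j$ with intensity $\lambda_j(t,x)$ and, if $x_j>0$, to $x-e_j$ with intensity $\mu_j(t,x)$. All functions of $t$ are measurable. Throughout the paper we fix $0<l<L<\infty$ and $0<m\le M<\infty$, and suppose that
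\begin{equation}\label{box}
l\le\lambda_j(t,x)\le L,\qquad m\le\mu_j(t,x)\le M .
\end{equation}

A \emph{profile} is a sequence $v_0\ge v_1\ge\dots$ with $v_0>0$ and $v_k\to0$. A BDP satisfying (\ref{box}) belongs to the class $\mathcal C(v)$ if for every $j$ both intensities $r=\lambda_j,\mu_j$ can be written as
\begin{equation}\label{dec}
r(t,x)=r_\emptyset(t,x_j)+\sum_A r_A(t,x_j,x_A),\qquad |r_A|\le\frac{a_{j,A}}2,
\end{equation}
where $A$ runs over the finite nonempty subsets of $J\setminus\{j\}$ and
$$\sum_{|A|>k}a_{j,A}\le v_k\qquad\mbox{for all }k\ge0 .$$
No monotonicity or reversibility is assumed.

A BDP satisfying (\ref{box}) belongs to $\mathcal V(v)$ if for every $j$ the other coordinates can be ordered so that $\lambda_j(t,\cdot)$ and $\mu_j(t,\cdot)$ vary by at most $v_k$ when $x_j$ and the first $k$ of them are fixed. We have $\mathcal V(v)\subset\mathcal C(v)$. To see this, let $r^{(k)}$ be the supremum of $r$ over the coordinates that are not fixed, and let $f_k=\max_{i\le k}(r^{(i)}-v_i)$. Then $r-v_k\le f_k\le r$ and $0\le f_k-f_{k-1}\le v_{k-1}-v_k$. Centering the terms of $r=f_0+\sum_k(f_k-f_{k-1})$ gives (\ref{dec}).

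Put $a_k=v_{k-1}-v_k$ for $k\ge1$. Summation by parts gives
\begin{equation}\label{parts}
\sum_Aa_{j,A}\sqrt{|A|\wedge n}\le\Gamma_n=\sum_{k\ge1}a_k\sqrt{k\wedge n}.
\end{equation}
In particular, for finite $n$,
\begin{equation}\label{prop}
v_n\sqrt n\le\Gamma_n\le v_0\sqrt n,\qquad \Gamma_n\le\Gamma_{4n}\le2\Gamma_n .
\end{equation}

A \emph{solution} of the forward Kolmogorov system is a family of probability distributions $\vp(t)$ such that
\begin{equation}\label{kolm}
\int f\,d\vp(t)=\int f\,d\vp(0)+\int_0^t\!\!\int\mathcal L_sf\,d\vp(s)\,ds
\end{equation}
for every bounded function $f$ of finitely many coordinates. Here
$$
\mathcal L_tf=\sum_j\Bigl[\lambda_j\bigl(f(x+e_j)-f(x)\bigr)+1_{\{x_j>0\}}\,\mu_j\bigl(f(x-e_j)-f(x)\bigr)\Bigr].
$$
The letter $S$ always denotes a finite subset of $J$, and $\vp_S(t)$ is the projection of $\vp(t)$ to the coordinates in $S$. We write $\|\cdot\|$ for the $l_1$-norm. For finite $J$, (\ref{kolm}) is a linear equation in $l_1$ with a bounded operator, so its solution is unique.

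\smallskip

For infinite $J$ we use approximation. Let $J_N\uparrow J$ be finite sets, and let $\vp^N(t)$ be the distributions of BDP on $J_N$ satisfying (\ref{box}). The functions $\vp^N_S(t)$ are Lipschitz in $l_1$ with constant $2|S|(L+M)$. If their initial values converge, they are also tight on bounded time intervals, because births are dominated by Poisson processes. The Arzel\`a--Ascoli theorem and a diagonal argument give consistent limits for all $S$ and $t$ along a subsequence. By (\ref{dec}), $\mathcal L_sf$ is a uniform limit of bounded functions of finitely many coordinates. Passing to the limit in (\ref{kolm}) gives the following fact.

\begin{lemma}\label{l1}
Suppose that for each $j$ the intensities of the finite systems converge, uniformly in $(t,x)$, to those of a BDP in $\mathcal C(v)$, and that $\vp^N_S(0)\to\vp_S(0)$ for all $S$. Then along a subsequence $\vp^N_S(t)\to\vp_S(t)$ for all $S$ and $t$, where $\vp(t)$ is a solution for that BDP.
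\end{lemma}

The lemma applies to the \emph{truncations} obtained by setting the coordinates outside $J_N$ equal to zero. Hence a solution always exists. The truncations again belong to $\mathcal C(v)$.

\section{Differential inequalities for projections}

Take two solutions $\vp^*(t)$ and $\vp^{**}(t)$ for a BDP in $\mathcal C(v)$. Let $W=\pm1$ be a fair sign, and let $X$ have distribution $\vp^*(t)$ if $W=1$ and $\vp^{**}(t)$ if $W=-1$. Put
$$z_S=\E(W\mid X_S),\qquad D(S)=\E z_S^2\in[0,1].$$
Then
\begin{equation}\label{tv}
\|\vp^*_S(t)-\vp^{**}_S(t)\|=2\E|z_S|\le2\sqrt{D(S)} .
\end{equation}

Fix $n\le\infty$ with $\Gamma_n<\infty$, and read $1/\infty$ as $0$. Let $w_{j,A}=a_{j,A}/(\Gamma_n\sqrt{|A|})$ if $|A|\le n$, and $w_{j,A}=0$ otherwise. By (\ref{parts}),
\begin{equation}\label{weights}
\sum_Aw_{j,A}|A|\le1 .
\end{equation}
For a function $F$ of sets define
$$\Theta_jF(S)=\sum_Aw_{j,A}\bigl(F(S\cup A)-F(S)\bigr).$$

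Let $j\in S$, and let $r$ be $\lambda_j(t,X)$ or $\mu_j(t,X)$. The term $r_\emptyset$ is a function of $X_S$, and $r_A$ is a function of $X_{S\cup A}$. Therefore
$$\Cov(W,r\mid X_S)=\sum_A\E\bigl((z_{S\cup A}-z_S)\,r_A\mid X_S\bigr).$$
By orthogonality, $\E(z_{S\cup A}-z_S)^2=D(S\cup A)-D(S)$. Denote this number by $d_A\in[0,1]$. The Minkowski and Cauchy--Schwarz inequalities, together with (\ref{parts}), give
\begin{align*}
4\,\E\bigl[\Cov(W,r\mid X_S)^2\bigr]&\le\Bigl(\sum_Aa_{j,A}\sqrt{d_A}\Bigr)^2
\le\Gamma_n\sum_A\frac{a_{j,A}\,d_A}{\sqrt{|A|\wedge n}}\\
&\le\Gamma_n^2\,\Theta_jD(S)+\frac{\Gamma_nv_n}{\sqrt n},
\end{align*}
where the last term is absent if $n=\infty$. Nothing was assumed here about the joint distribution of $W$ and $X$. Using (\ref{prop}), we arrive at the first estimate.

\begin{lemma}\label{l2}
For any joint distribution of a sign $W$ and a state $X$, any $j\in S$ and $r=\lambda_j(t,X)$ or $\mu_j(t,X)$,
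$$\E\bigl[\Cov(W,r\mid X_S)^2\bigr]\le\frac{\Gamma_n^2}4\Bigl(\Theta_jD(S)+\frac1n\Bigr).$$
\end{lemma}

Next we differentiate in time. Section 3 needs this for a chain with additional coordinates, so we use general notation. Let $O$ be the vector of finitely many coordinates of the state. Suppose that $O$ changes only through finitely many moves $o\mapsto T_io$, where $T_io=o$ is allowed. The intensities $r_i$ of the moves are bounded away from zero and infinity, and may depend on $t$ and on the whole state. Put
$$\pi(o)=\Pr(O=o),\quad z=\E(W\mid O),\quad \bar r_i=\E(r_i\mid O),\quad c_i=\Cov(W,r_i\mid O),$$
with $z(o)=0$ if $\pi(o)=0$, and let $\zeta=\pi z$. By the forward system, move $i$ carries $\pi$ from $o$ to $T_io$ at rate $\pi\bar r_i$, and carries $\zeta$ at rate $\pi(\bar r_iz+c_i)$.

The function $\zeta^2/\pi$ is Lipschitz on the cone $|\zeta|\le\pi$. So $\pi(o)z(o)^2$ is Lipschitz in $t$, with derivative $2z\dot\zeta-z^2\dot\pi$ almost everywhere. This includes the times at which $\pi(o)=0$, since the function then has a minimum. The sum $\sum_o(|\dot\pi|+|\dot\zeta|)$ is bounded, so we may sum over $o$ with a bounded weight $\phi\ge0$. Writing $\phi_i=\phi(T_iO)$ and $z_i=z(T_iO)$, we get
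$$
\frac d{dt}\E(\phi z^2)=\sum_i\E\Bigl[\phi_i\bigl(2z_i(\bar r_iz+c_i)-\bar r_iz_i^2\bigr)-\phi\,(\bar r_iz^2+2zc_i)\Bigr].
$$
The factor of $\phi_i$ is at most $(\bar r_iz+c_i)^2/\bar r_i$. This proves the second estimate.

\begin{lemma}\label{l3}
For bounded $\phi=\phi(O)\ge0$, the function $\E(\phi z^2)$ is Lipschitz in $t$, and almost everywhere
$$
\frac d{dt}\E(\phi z^2)\le\sum_i\E\Bigl[(\phi_i-\phi)(\bar r_iz^2+2zc_i)+\phi_i\,\frac{c_i^2}{\bar r_i}\Bigr].
$$
\end{lemma}

\section{Bounds on the rate of convergence for projections}

In this section $L<m$. Fix $0<\delta<(m-L)/2$ and put
\begin{gather*}
L'=L+\delta,\qquad m'=m-\delta,\qquad\rho=L'/m',\\
\alpha=\bigl(\sqrt{m'}-\sqrt{L'}\bigr)^2,\qquad
B=\frac14\Bigl(\frac1{\rho l}+\frac1{\rho\delta}+\frac1\delta\Bigr).
\end{gather*}
Let $\nu$ be the product of the geometric distributions $(1-\rho)\rho^k$, $k\ge0$. We call a distribution \emph{dominated} if its finite-dimensional projections are stochastically smaller than those of $\nu$ in the coordinatewise order.

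For finite $J$, a process whose initial coordinates are all at most $R$ has a dominated distribution from the time
\begin{equation}\label{tR}
t_R=\frac{R\ln(1/\rho)-\ln\bigl(1-L/(m\rho)\bigr)}{(1-\rho)(m-L/\rho)}
\end{equation}
onwards. Indeed, it can be coupled below independent $M/M/1$ queues with intensities $L,m$ started at $R$. The length of such a queue is the maximum of a free random walk started at $R$ and a queue started at $0$. By Markov's inequality for the walk, the length is at least $k\ge1$ with probability at most
$$\rho^{k-R}e^{-(1-\rho)(m-L/\rho)t}+(L/m)^k .$$
This does not exceed $\rho^k$ for $t\ge t_R$.

\medskip

{\bf 1.} Let $J$ be finite, and let $n\le\infty$ satisfy
\begin{equation}\label{small}
\eta:=B\,\Gamma_n^2<\alpha .
\end{equation}

\emph{The dominating queues.} Consider a chain $(X,U)$ on $\{x\le u\}$ with four moves for each $j$:
$$
\begin{array}{ll}
(x_j,u_j)\to(x_j+1,\,u_j+1)&\mbox{with intensity }\lambda_j(t,x)\ge l,\\
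(x_j,u_j)\to(x_j,\,u_j+1)&\mbox{with intensity }L'-\lambda_j(t,x)\ge\delta,\\
(x_j,u_j)\to((x_j-1)^+,\,(u_j-1)^+)&\mbox{with intensity }m',\\
(x_j,u_j)\to((x_j-1)^+,\,u_j)&\mbox{with intensity }\mu_j(t,x)-m'\ge\delta.
\end{array}
$$
Here $X$ is the given BDP, and $U$ consists of independent $M/M/1$ queues with intensities $L',m'$. The generator $\mathcal Q$ of $U$ is self-adjoint in $L^2(\nu)$.

Take two dominated initial distributions, selected by the sign $W$. By Strassen's theorem we can arrange $X(0)\le U(0)$, with $U(0)$ distributed as $\nu$ for either value of $W$. Then $U(t)$ has distribution $\nu$ and is independent of $W$ for every $t$. Define
$$D_t(S,u)=\E\Bigl[\E\bigl(W\mid X_S(t),U(t)\bigr)^2\Bigm|U(t)=u\Bigr].$$
If $u_j=0$, then $x_j=0$. Hence, with $\supp u=\{j:u_j>0\}$,
\begin{equation}\label{erase}
D_t(S,u)=D_t(S\cap\supp u,\,u),\qquad D_t(\emptyset,u)=0 .
\end{equation}

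\emph{The inequality for $D$.} Apply Lemma~\ref{l3} to $O=(X_S,U)$ and $\phi=\phi(U)$. For $j\notin S$, the first two moves merge into one of constant intensity $L'$, and the fourth move is invisible. For $j\in S$, the first two moves have the same $\phi_i$ and opposite $c_i$, the third has $c_i=0$, and the fourth has $\phi_i=\phi$. So all terms containing $zc_i$ disappear, and
\begin{align*}
\frac d{dt}\E(\phi z^2)\le\E(z^2\mathcal Q\phi)
&+\Bigl(\frac1l+\frac1\delta\Bigr)\sum_{j\in S}\E\bigl[\phi(U+e_j)\Cov(W,\lambda_j\mid O)^2\bigr]\\
&+\frac1\delta\sum_{j\in S}\E\bigl[\phi(U)\Cov(W,\mu_j\mid O)^2\bigr].
\end{align*}
Let $S\subset\supp u$ and take $\phi=1_{\{u\}}/\nu(u)$. We use the self-adjointness of $\mathcal Q$, the identity $\nu(u-e_j)=\nu(u)/\rho$, and Lemma~\ref{l2} for the conditional distribution given $U$. The result is
\begin{equation}\label{hier}
\partial_tD_t(S,u)\le\mathcal KD_t(S,u)+\frac{\eta|S|}n,\qquad S\subset\supp u,
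\end{equation}
where $\mathcal Q$ acts on $u$, the operators $\Theta_j$ act on $S$, and
\begin{gather*}
\mathcal KF(S,u)=\mathcal QF(S,u)+\sum_{j\in S}\bigl(\beta_1\Theta_jF(S,u-e_j)+\beta_2\Theta_jF(S,u)\bigr),\\
\beta_1=\frac{\Gamma_n^2}{4\rho}\Bigl(\frac1l+\frac1\delta\Bigr),\qquad\beta_2=\frac{\Gamma_n^2}{4\delta},\qquad\beta_1+\beta_2=\eta .
\end{gather*}
The coefficient of $F(S,u-e_j)$ in $\mathcal KF(S,u)$ is at least $m'-\beta_1$, which is positive because $\beta_1<\alpha<m'$. Thus the rows of $\mathcal K$ sum to zero, and the off-diagonal entries are nonnegative with sum at most $C_J=|J|(L'+m'+\eta)$.

\smallskip

\emph{Comparison with a linear system.} Put $\theta_{ji}=\sum_{A\ni i}w_{j,A}$. By (\ref{weights}), $\sum_i\theta_{ji}\le1$. Let the functions $y_j(t,u)$, $j\in J$, solve
\begin{equation}\label{lin}
\partial_ty_j(u)=1_{\{u_j>0\}}\Bigl[\mathcal Qy_j(u)+\sum_i\theta_{ji}\bigl(\beta_1y_i(u-e_j)+\beta_2y_i(u)\bigr)+\frac\eta n\Bigr]
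\end{equation}
with $y_j(0,u)=1_{\{u_j>0\}}$. The operator of this system is bounded in $l_\infty$ and has nonnegative off-diagonal entries, so $y_j\ge0$. Also $y_j(t,u)=0$ if $u_j=0$.

For $Y_t(S,u)=\sum_{j\in S}y_j(t,u)$ we have $\Theta_jY_t(S,u)\le\sum_i\theta_{ji}y_i(t,u)$. Hence $Y$ satisfies (\ref{hier}) with the inequality reversed, and $F=D-Y$ satisfies $\partial_tF\le\mathcal KF$ for $S\subset\supp u$. By (\ref{erase}), $F_0\le0$ and $F_t(S,u)=F_t(S\cap\supp u,u)$. Let $f(t)=\sup_{S,u}F_t(S,u)^+\le1$. For $S\subset\supp u$ we have $\partial_tF_t(S,u)\le C_Jf(t)$ at almost all times when $F_t(S,u)>0$. Therefore $f(t)\le C_J\int_0^tf(s)\,ds$, so $f=0$ and $D\le Y$.

\smallskip

\emph{The logarithmic norm.} Let $\|\cdot\|_2$ be the norm of $L^2(\nu)$. The shifts $y\mapsto1_{\{u_j>0\}}y(u-e_j)$ and $y\mapsto y(u+e_j)$ have norms at most $\rho^{1/2}$ and $\rho^{-1/2}$. The generator of each queue is nonpositive. Keeping only the $j$-th one, for $y$ vanishing on $\{u_j=0\}$ we obtain
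$$\langle y,\mathcal Qy\rangle\le\bigl(L'\rho^{-1/2}+m'\rho^{1/2}-L'-m'\bigr)\|y\|_2^2=-\alpha\|y\|_2^2 .$$
So the logarithmic norm of $1_{\{u_j>0\}}\mathcal Q$ on these functions is at most $-\alpha$. By variation of constants in (\ref{lin}), the function $\bar y(t)=\max_j\|y_j(t)\|_2$ satisfies
$$\bar y(t)\le e^{-\alpha t}+\eta\int_0^te^{-\alpha(t-s)}\Bigl(\bar y(s)+\frac1n\Bigr)ds .$$
Gronwall's inequality gives $\bar y(t)\le e^{-(\alpha-\eta)t}+\eta/((\alpha-\eta)n)$. By Jensen's inequality, the quantity $D(S)$ in (\ref{tv}) is at most $\sum_u\nu(u)D_t(S,u)\le|S|\,\bar y(t)$. We have proved the following theorem.

\begin{theorem}\label{t1}
Let $L<m$, and let (\ref{small}) hold for some $n\le\infty$. For every finite-dimensional BDP in $\mathcal C(v)$, any two dominated initial distributions and all $S$ and $t\ge0$,
\begin{equation}\label{main}
\|\vp^*_S(t)-\vp^{**}_S(t)\|^2\le4|S|\Bigl(e^{-(\alpha-\eta)t}+\frac\eta{(\alpha-\eta)\,n}\Bigr).
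\end{equation}
In particular, if $B\Gamma_\infty^2<\alpha$, then
\begin{equation}\label{exp}
\|\vp^*_S(t)-\vp^{**}_S(t)\|\le2\sqrt{|S|}\;e^{-(\alpha-B\Gamma_\infty^2)t/2}.
\end{equation}
If instead all initial coordinates are at most $R$, the same bounds hold for $t\ge t_R$, with $t-t_R$ in place of $t$ on the right.
\end{theorem}

\begin{remark}\rm
The choice $\delta=(m-L)/4$ gives
$$\alpha\ge\frac{(m-L)^2}{8(m+L)},\qquad B\le\frac3{4l}+\frac4{m-L}.$$
With $S=J$, (\ref{exp}) shows that the whole $d$-dimensional process is weakly ergodic and forgets an initial state bounded by $R$ in time $O(1+R+\ln d)$. As $\Gamma_\infty\to0$, one can let $\delta\to0$ so that the exponent in (\ref{exp}) tends to $\frac12(\sqrt m-\sqrt L)^2$. This is half the decay rate of the $M/M/1$ queue with intensities $L,m$, which belongs to the class.
\end{remark}

{\bf 2.} Let $n<\infty$ and
\begin{equation}\label{large}
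v_0\le L-l,\qquad\Gamma_n>8m .
\end{equation}

For odd $s$, let $\psi_s:[-1,1]^s\to[-1,1]$ be the multilinear extension of the majority function of $s$ signs, and let $\varphi_s(b)=\psi_s(b,\dots,b)$. If the arguments of $\psi_s$ are independent with mean $b$, then its mean is $\varphi_s(b)$. For $s=2i+1$,
$$\varphi_s'(b)=s\binom{2i}i4^{-i}(1-b^2)^i .$$
Here $\binom{2i}i4^{-i}\ge(2s)^{-1/2}$ and $(1-1/s)^i\ge1/2$. So $\varphi_s$ is odd and increasing, and
\begin{equation}\label{maj}
\varphi_s(b)\ge b\sqrt{s/8}\qquad\mbox{for }0\le b\le s^{-1/2}.
\end{equation}

Let $s_k$ be the largest odd integer not exceeding $k\wedge n$, so that $s_k\ge(k\wedge n)/2$. Put $q=(l+L)/(2m)$. For $\xi\in\{0,1\}^n$ and $|p-q|\le1$ define
\begin{align*}
\Lambda(\xi)&=mq+\frac12\sum_{k\ge1}a_k\psi_{s_k}(\xi_1-q,\dots,\xi_{s_k}-q),\\
\Psi(p)&=q+\frac1{2m}\sum_{k\ge1}a_k\varphi_{s_k}(p-q).
\end{align*}
Both $\Lambda$ and $m\Psi$ take values in $[l,L]$. If the $\xi_i$ are independent with mean $p$, then $\E\Lambda(\xi)=m\Psi(p)$. For $b=n^{-1/2}$, (\ref{parts}), (\ref{large}) and (\ref{maj}) give
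\begin{equation}\label{amp}
\Psi(q+b)-q=q-\Psi(q-b)\ge\frac{\Gamma_n}{8m}\,b>b .
\end{equation}
Hence $\Psi$ has fixed points $q\pm b_*\in[l/m,L/m]$ with $b_*>b$. In both examples below, $\mu_j\equiv m$.

\smallskip

\emph{A finite system.} Let $J=\{1,\dots,d\}$ and $\lambda_j(x)=m\Psi(\hat p(x))$, where $\hat p(x)$ is the fraction of positive coordinates of $x$. This intensity is the average of $\Lambda(1_{\{x_{i_1}>0\}},\dots,1_{\{x_{i_n}>0\}})$ over $(i_1,\dots,i_n)\in J^n$, so the process belongs to $\mathcal C(v)$.

Write $\Psi(q\pm b)=q\pm(b+\epsilon)$, where $\epsilon>0$ by (\ref{amp}). Let $Z$ consist of $d$ independent stationary $M/M/1$ queues with intensities $m\Psi(q+b)$ and $m$, and let $X(0)=Z(0)$. Since $\Psi$ increases, the usual monotone coupling keeps $X\ge Z$ as long as $\hat p(Z)\ge q+b$. Uniformize $Z$ at rate $d(L+m)$ and apply Hoeffding's inequality at each step of the resulting stationary chain. The probability that $\hat p(Z)$ falls below $q+b$ by time $t$ is at most
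$$\bigl(1+d(L+m)t\bigr)e^{-2\epsilon^2d}.$$
This is less than $\epsilon$ if $d$ is large and $t\le e^{\epsilon^2d}$, and then $\Pr(X_j(t)>0)\ge q+b$. Starting from the queues with load $\Psi(q-b)$, we get $\Pr(X_j(t)>0)\le q-b$ in the same way. Both initial distributions are dominated, since $\Psi\le L/m<\rho$.

\smallskip

\emph{A tree.} Let $J$ be the rooted tree in which every vertex has $n$ children. Let $\lambda_j=\Lambda(\xi)$, where $\xi_i$ indicates that the coordinate of the $i$-th child of $j$ is positive. The $k$-th term of $\Lambda$ involves at most the first $k$ children, so the process belongs to $\mathcal V(v)$.

Take $p=q\pm b_*$, cut the tree at depth $N$, and give the leaves the constant birth intensity $mp$. This chain is irreducible and lies below independent stable queues, so it has a unique stationary distribution, which is dominated. The subtrees of different children evolve autonomously and independently, and hence are independent in stationarity. Balance of births and deaths gives $m\Pr(X_j>0)=\E\lambda_j$. As $\Psi(p)=p$, induction from the leaves gives $\Pr(X_j>0)=p$ for every $j$. These stationary distributions are tight as $N\to\infty$, and by Lemma~\ref{l1} any limit point is stationary for the infinite tree. This yields the converse to Theorem~\ref{t1}.

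\begin{theorem}\label{t2}
Let $L<m$, and let (\ref{large}) hold for some finite $n$.

{\rm(a)} There is $c>0$ such that for every large $d$ the class $\mathcal C(v)$ contains a homogeneous $d$-dimensional BDP with two dominated initial distributions for which
$$\|\vp^*_{\{j\}}(t)-\vp^{**}_{\{j\}}(t)\|\ge\frac4{\sqrt n}\qquad\mbox{for all $j$ and all }t\le e^{cd}.$$

{\rm(b)} The class $\mathcal V(v)$ contains a homogeneous infinite-dimensional BDP with two stationary distributions whose one-dimensional projections are at distance at least $4/\sqrt n$.
\end{theorem}

To combine the two theorems, put
$$\Xi(v)=\limsup_{t\to\infty}\,\sup\|\vp^*_{\{j\}}(t)-\vp^{**}_{\{j\}}(t)\|,$$
where the supremum is over all finite-dimensional BDP in $\mathcal C(v)$, all $j$ and all pairs of dominated initial distributions. Multiplying $v$ by $\varepsilon$ multiplies every $\Gamma_n$ by $\varepsilon$, and the class increases with $\varepsilon$. This gives an exact criterion.

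\begin{corollary}\label{c1}
Let $L<m$. Then $\Xi(\varepsilon v)=0$ for some $\varepsilon>0$ if and only if
$$\sum_{k\ge1}\frac{v_k}{\sqrt k}<\infty .$$
In that case the convergence is exponential for all small $\varepsilon$.
\end{corollary}

\begin{remark}\rm
The theorems also measure what is remembered when the series diverges. For $v_k=\varepsilon(k+1)^{-s}$ with $0<s<1/2$ we have $\Gamma_n\asymp\varepsilon n^{1/2-s}$. Take the largest $n$ with $B\Gamma_n^2\le\alpha/2$ in Theorem~\ref{t1} and the smallest $n$ with $\Gamma_n>8m$ in Theorem~\ref{t2}. This gives $\Xi(v)\asymp\varepsilon^{1/(1-2s)}$ as $\varepsilon\to0$.
\end{remark}

\begin{remark}\rm
Suppose that, as in \cite{zskk}, only the intervals (\ref{box}) are known, with $M-m\le L-l=\varepsilon$. Suppose in addition that the intensities of each coordinate depend on at most $\Delta$ other coordinates. We can take $v_k=\varepsilon1_{\{k<\Delta\}}$, so $\Gamma_\infty=\Gamma_\Delta=\varepsilon\sqrt\Delta$. The dimension-free bound (\ref{exp}) holds whenever $\Delta<\alpha/(B\varepsilon^2)$, and two stationary distributions can occur once $\Delta>64m^2/\varepsilon^2$. So for narrow intervals around fixed intensities the critical number of neighbours has order $\varepsilon^{-2}$, whereas adding up influences reaches only $\varepsilon^{-1}$. We do not determine the critical constant, and the gap between our two constants grows as $L/m\to1$.
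\end{remark}

\section{Uniqueness for infinite-dimensional BDP}

In this section we do not assume $L<m$. Put $G_i=\Gamma_{4^i}$. Since $\Gamma_n$ is nondecreasing, (\ref{crit}) is equivalent to $\sum_iG_i^{-2}=\infty$.

\medskip

{\bf 1.} Let $\sum_iG_i^{-2}=\infty$.

Take two solutions with the same initial distribution, and let $D_t(S)$ be as in Section 2. Then $D_0=0$. Fix a finite $n$ and put $\eta_n=\frac14(1/l+1/m)\Gamma_n^2$. Lemma~\ref{l3} with $O=X_S$ and $\phi=1$, followed by Lemma~\ref{l2}, gives
$$\partial_tD_t(S)\le\eta_n\sum_{j\in S}\Bigl(\Theta_jD_t(S)+\frac1n\Bigr).$$

Suppose that $D_s(S)\le|S|/n$ for all $S$ at some time $s$. For $t\ge s$ let
$$y(t)=\frac{2e^{\eta_n(t-s)}-1}n,\qquad F_t(S)=D_t(S)-y(t)|S| .$$
Since $\dot y=\eta_n(y+1/n)$, (\ref{weights}) gives $\partial_tF_t(S)\le\eta_n\sum_{j\in S}\Theta_jF_t(S)$. Moreover $F_s\le0$, and $F_t(S)\le0$ whenever $|S|\ge n$, because $D\le1$. So $f(t)=\sup_SF_t(S)^+$ is bounded and satisfies $f(t)\le n\eta_n\int_s^tf(\tau)\,d\tau$. Hence $f=0$, and in particular
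\begin{equation}\label{step}
D_t(S)\le\frac{4|S|}n\qquad\mbox{for all $S$ and }s\le t\le s+\frac{\ln(5/2)}{\eta_n}.
\end{equation}

Starting at $s=0$, apply (\ref{step}) successively with $n=4^N,4^{N-1},\dots,4^k$. We obtain
$$D_t(S)\le4^{1-k}|S|\qquad\mbox{for }t\le\frac{4\ln(5/2)}{1/l+1/m}\sum_{i=k}^NG_i^{-2}.$$
Let $N\to\infty$ and then $k\to\infty$. It follows that $D_t(S)=0$ for all $S$ and $t$, so the two solutions coincide by (\ref{tv}). Together with Lemma~\ref{l1}, this proves sufficiency.

\begin{theorem}\label{t3}
Let (\ref{crit}) hold. For every BDP in $\mathcal C(v)$ and every initial distribution, the forward Kolmogorov system has exactly one solution. Its projections are the limits of the projections of the truncations.
\end{theorem}

\begin{remark}\rm
Under (\ref{crit}), and in particular if $\Gamma_\infty<\infty$, Theorem~\ref{t1} therefore extends to infinite $J$ by passing to the limit.
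\end{remark}

{\bf 2.} Let $\sum_iG_i^{-2}<\infty$.

We construct a system that amplifies a signal from infinitely distant coordinates in finite time. The signal is stored in the parity of a block of coordinates. A block of size $g$ responds in time of order $1/g$, and the profile allows blocks of size of order $G_i^2$ at the $i$-th stage of amplification.

Multiplying $v$ by a small constant shrinks the class and does not affect convergence of the series, so we may assume $v_0\le L-l$. Put
$$\bar\lambda=\frac{l+L}2,\qquad\kappa=\bar\lambda+m,\qquad C=96\kappa+3v_0,\qquad g_i=\lfloor G_i^2/C^2\rfloor .$$
Since $G_i\to\infty$, we can choose $i_0$ with $g_{i_0}\ge4$. For $i\ge i_0$, (\ref{prop}) gives
\begin{equation}\label{sizes}
g_{i+1}\le5g_i,\qquad6g_i\le4^i .
\end{equation}
Also $T=\sum_{i\ge i_0}(2\kappa g_i)^{-1}$ is finite.

\smallskip

\emph{The intensities.} Arrange the coordinates in disjoint blocks that form a rooted tree, with the root at level $i_0$. A block $Q$ of level $i$ has $g_i$ coordinates and $4^i$ children $Q_1,Q_2,\dots$ of level $i+1$. Its parity is $\sigma_Q=(-1)^{\sum_{j\in Q}x_j}$. For $k\ge6g_i$, let $s(i,k)$ be the largest odd integer not exceeding $(k\wedge4^i)/(6g_i)$. Then
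\begin{equation}\label{sik}
\frac{k\wedge4^i}{18g_i}\le s(i,k)\le4^i .
\end{equation}
For $j\in Q$ set
$$
\mu_j=m,\qquad\lambda_j=\bar\lambda-\sigma_Qh_Q,\qquad
h_Q=\frac12\sum_{k\ge6g_i}a_k\,\psi_{s(i,k)}\bigl(\sigma_{Q_1},\dots,\sigma_{Q_{s(i,k)}}\bigr).
$$
As $|h_Q|\le v_0/2$, (\ref{box}) holds. List first the coordinates of $Q$, then those of $Q_1,Q_2,\dots$, and then the rest. The $k$-th term of $\sigma_Qh_Q$ varies by at most $a_k$. By (\ref{sizes}), it involves only the first $g_i+s(i,k)g_{i+1}\le6g_is(i,k)\le k$ coordinates in the list. So the system belongs to $\mathcal V(v)$.

Cut the tree at a large level $N$, and replace $h_Q$ at that level by a constant $h_*$. We compare the two finite systems with $h_*=0$ and $h_*=v_0/2$. Both start from $X_j(0)=R_j+\xi_j$, where the $\xi_j$ are independent fair bits and the integers $R_j\ge0$ are chosen below.

\smallskip

\emph{Amplification.} Suppose for the moment that deaths are allowed in all states, so that the coordinates move on $\mathbb Z$. Then the parities form a Markov chain, in which $\sigma_Q$ changes sign with intensity $g_i(\kappa-\sigma_Qh_Q)$. Disjoint subtrees are independent. The common mean $b_i(t)$ of the parities of level $i$ therefore satisfies
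\begin{equation}\label{bias}
\dot b_i=2g_i\bigl(H_i-\kappa b_i\bigr),\qquad b_i(0)=0,
\end{equation}
where $H_N=h_*$ and $H_i=\frac12\sum_{k\ge6g_i}a_k\varphi_{s(i,k)}(b_{i+1})$ for $i<N$.

If $h_*=0$, all $b_i$ vanish. If $h_*=v_0/2$, all $b_i$ are nonnegative. Moreover, whenever $b_{i+1}\ge2^{-i-1}$, (\ref{maj}), (\ref{sik}) and (\ref{parts}) give
$$
H_i\ge\frac{2^{-i}}{48\sqrt{g_i}}\sum_{k\ge6g_i}a_k\sqrt{k\wedge4^i}
\ge\frac{2^{-i}}{48}\Bigl(\frac{G_i}{\sqrt{g_i}}-\sqrt6\,v_0\Bigr)\ge2\kappa\,2^{-i}.
$$
The bound $H_N\ge2\kappa2^{-N}$ also holds for large $N$. If $H_i\ge2\kappa2^{-i}$ from time $s$ onwards, then (\ref{bias}) gives
$$b_i(t)\ge2^{1-i}\bigl(1-e^{-2\kappa g_i(t-s)}\bigr)\ge2^{-i}\qquad\mbox{for }t\ge s+(2\kappa g_i)^{-1}.$$
Induction from level $N$ to the root yields $b_{i_0}(T)\ge2^{-i_0}$ for all large $N$.

\smallskip

\emph{Two solutions.} Choose the $R_j$ so large that
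$$\sum_{j\in J}\Pr(\Pi>R_j)\le2^{-i_0-3},$$
where $\Pi$ is a Poisson variable with mean $mT$. Use the same Poisson clocks for a finite BDP and for its version on $\mathbb Z$. They agree up to time $T$ unless the death clock of some coordinate $j$ rings more than $R_j$ times. So the mean parity of the root at time $T$ changes by at most $2^{-i_0-2}$ when we return to the BDP. Its values for the two choices of $h_*$ still differ by at least $2^{-i_0-1}$ for all large $N$.

By Fatou's lemma for bounded functions, there is a deterministic initial state for which this difference has a positive upper limit as $N\to\infty$. For each $j$, the intensities of both finite systems eventually coincide with those of the infinite system. Applying Lemma~\ref{l1} to both along a suitable subsequence, we get two solutions that differ at time $T$. This proves necessity.

\begin{theorem}\label{t4}
Let (\ref{crit}) fail. Then $\mathcal V(v)$ contains a system of homogeneous intensities whose forward Kolmogorov system has two different solutions starting from the same deterministic state. Consequently, (\ref{crit}) is necessary and sufficient for uniqueness for all systems in $\mathcal C(v)$ and all initial distributions. The same is true for $\mathcal V(v)$.
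\end{theorem}

\begin{remark}\rm
The two criteria are different. Let $v_k\asymp k^{-1/2}(\ln k)^{-s}$. Uniqueness holds throughout the class if and only if $s\ge1/2$. For $L<m$, sufficiently weak interactions always give a dimension-free rate if and only if $s>1$. The classical series $\sum v_k$ diverges for every $s$.
\end{remark}

\begin{remark}\rm
The initial coordinates in our construction are unbounded. This serves only to keep the queues away from zero. For spin systems on $\{0,1\}^J$ with flip intensities in $[l,L]$ the difficulty does not arise, and Theorems~\ref{t3} and~\ref{t4} hold with the same proofs. In the first proof there is one move per coordinate, and $\eta_n=\Gamma_n^2/(4l)$. In the second the flip intensity is $\bar\lambda-\sigma_Qh_Q$, and (\ref{bias}) holds exactly with $\kappa=\bar\lambda$. So (\ref{crit}) is also the exact condition on the variations for uniqueness of spin systems with flip intensities bounded away from zero and infinity.
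\end{remark}

\end{document}
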